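# The Dennis-Wolkowicz Method on Convex Functions: Only Logarithmically Many Gradients Need Be Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Han proved that the Dennis-Wolkowicz method with the Wolfe line search satisfies $\liminf\|g_k\|=0$ on convex functions that are bounded below and have a bounded Hessian. We determine how thin the subsequence of small gradients can be. Under the same assumptions, for each $\epsilon>0$ and all large $k$, at least $\frac12\ln k$ of the first $k$ gradients have norm below $\epsilon$. In three or more variables this order is best possible. We construct a $C^\infty$ convex function that has a bounded Hessian and attains its minimum, on which all but $O(\ln k)$ of the first $k$ gradients have norm at least one. In particular, the lower limit cannot be replaced by a limit. The example has unbounded level sets, as it must. Its line searches are exact, so it also applies to the BFGS and DFP methods.

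**Keywords:** unconstrained optimization, Dennis-Wolkowicz method, Wolfe line search, global convergence, counterexample

## 1. Introduction

A quasi-Newton method for the problem

$$\min_{x\in R^n}f(x)$$

computes $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k$ is a steplength, $d_k=-B_k^{-1}g_k$ and $g_k=\nabla f(x_k)$. Put

$$s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad a_k=y_k^TB_k^{-1}y_k,\quad b_k=y_k^Ts_k,\quad h_k=s_k^TB_ks_k.$$

The Broyden family consists of the updates

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{h_k}+\frac{y_ky_k^T}{b_k}+(1-\phi_k)h_kv_kv_k^T,\qquad v_k=\frac{y_k}{b_k}-\frac{B_ks_k}{h_k}.\tag{1}$$

The values $\phi_k=1$ and $\phi_k=0$ give the BFGS and DFP updates. The update of Dennis and Wolkowicz [4], called the DW update, has

$$\phi_k=\frac{h_k}{h_k+b_k-b_k^2/a_k}.\tag{2}$$

The convergence theory for convex functions and inexact line searches goes back to Powell [13] for the BFGS method, and to Byrd, Nocedal and Yuan [2] for the restricted convex family. Han and Liu [8] treated the DW method on uniformly convex functions. Liu and Han [10] then proved that this method, with the Wolfe line search, satisfies

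$$\liminf_{k\to\infty}\|g_k\|=0\tag{3}$$

whenever $f$ is convex and bounded below and its Hessian is bounded on the initial level set.

If that level set is bounded, (3) easily gives $g_k\to0$. The theorem in [10] does not assume a bounded level set, and so it leaves open how often the gradient is small. We measure this by

$$N_\epsilon(k)=\#\{i\le k:\ \|g_i\|<\epsilon\}.$$

Statement (3) says that $N_\epsilon(k)\to\infty$ for every $\epsilon>0$. We show that the worst-case order of growth is exactly $\ln k$ when $n\ge3$. Theorem 1 proves $N_\epsilon(k)\ge\frac12\ln k$ for large $k$, under the hypotheses of [10]. Theorem 2 gives an example with $N_1(k)=O(\ln k)$. In that example, on a set of iterations of density one, the gradient norm is nearly the largest that the level set allows. Theorem 3 shows that three variables are needed if the Wolfe steps are also exact.

The closest quantitative result that we know is due to Ding, Jin, Yang and Zhou [6]. For the BFGS method on smooth convex functions that are bounded below, they prove $\min_{i\le k}\|g_i\|=O(k^{-1/2})$. Their bounds on the last iterate need an additional hypothesis, such as a bounded level set. Theorem 2 shows that some such hypothesis is indispensable.

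The earlier examples of nonvanishing gradients that we know lie outside the scope of (3). Those of Dai [3], Mascarenhas [11] and Diao [5] are nonconvex, and those of Xie [16] are nonsmooth. The example of Liu, Wang, Wen, Zhang and Yuan [9] concerns the DFP method with inexact line searches. As in several of these papers, we prescribe a trajectory first and fit a function to it afterwards. The use of a third variable that carries a large gradient, while the steps stay close to a plane, also occurs in [11].

## 2. Preliminaries

We use the hypothesis of [10].

**Assumption H.** The function $f$ is convex, of class $C^2$ and bounded below, and $\|\nabla^2f(x)\|\le M$ on $\mathcal L=\{x:f(x)\le f(x_1)\}$.

The Wolfe conditions, with $0<c_1\le c_2<1$, are

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k.$$

The matrix $B_1$ is always symmetric and positive definite. We consider infinite runs, in which $g_k\neq0$ for all $k$. Write $\Delta_k=-g_k^Ts_k$ and $t_+=\max\{t,0\}$.

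**Lemma 1.** *Under Assumption H and the Wolfe conditions:*

(a) $\|y_k\|^2\le Mb_k$;

(b) $b_k\ge(1-c_2)\Delta_k$ *and* $\sum\Delta_k<\infty$;

(c) $\|\nabla f(x)\|^2\le2M(f(x)-\inf f)$ *for* $x\in\mathcal L$.

**Proof:** Part (a) is due to Powell [13], and (b) is immediate from the Wolfe conditions. For (c), the derivative of $t\mapsto f(x-t\nabla f(x))$ is at most $-(1-Mt)\|\nabla f(x)\|^2$ as long as the point stays in $\mathcal L$. Hence the point stays there for $t\le1/M$, and integration gives the claim. □

The next description of the DW update goes back to [4].

**Lemma 2.** *Let $B_k$ be positive definite and $b_k>0$, and put*

$$\tilde B_k=B_k+(1/b_k-1/a_k)y_ky_k^T.$$

*Then $\tilde B_k$ is positive definite, $\det\tilde B_k=(a_k/b_k)\det B_k$, and the DW update of $B_k$ equals the BFGS update of $\tilde B_k$.*

**Proof:** Omit the index and put $\tau=1/b-1/a$. The first two claims follow from $1+\tau a=a/b>0$. Expansion gives

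$$\tilde B-\frac{\tilde Bss^T\tilde B}{s^T\tilde Bs}=B-\frac{Bss^TB}{h}+\frac{\tau b^2}{h+\tau b^2}\,h\,vv^T,$$

and $\tau b^2/(h+\tau b^2)=1-\phi$ by (2). □

For data $(x_k,g_k,f_k)$, $k\ge1$, define

$$D(i,k)=f_k-f_i-g_i^T(x_k-x_i).$$

We need a $C^\infty$ version, for infinitely many points, of smooth convex interpolation (see Taylor, Hendrickx and Glineur [15]). The proof combines two standard devices, the regularized maximum and the Moreau envelope [12].

**Lemma 3.** *Let $\{g_k\}$ and $\{f_k\}$ be bounded. Suppose that*

(a) $D(i,k)\ge\|g_i-g_k\|^2$ *for all* $i,k$;

(b) $\inf_{k\ne i}D(i,k)/(1+\|x_k-x_i\|)>0$ *for each* $i$;

(c) $D(i,1)\to\infty$ *as* $i\to\infty$;

(d) $\inf_k(f_k-\frac12\|g_k\|^2)>0$, *and some unit vector $v$ has $g_k^Tv>0$ for all $k$.*

*Then there is a $C^\infty$ function $f$ with $0\preceq\nabla^2f\preceq I$ that attains the minimum value $0$ and satisfies*

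$$f(x_k)=f_k,\qquad\nabla f(x_k)=g_k,\qquad\nabla^2f(x_k)\succ0\qquad(k\ge1).$$

**Proof:** Put $\hat x_k=x_k-g_k$ and $\hat f_k=f_k-\frac12\|g_k\|^2$. By (a),

$$\hat f_k-\hat f_i-g_i^T(\hat x_k-\hat x_i)=D(i,k)-\tfrac12\|g_i-g_k\|^2\ge\tfrac12D(i,k).$$

Define

$$Q_i(z)=\hat f_i+g_i^T(z-\hat x_i)+\alpha_i\Big(\sqrt{1+\|z-\hat x_i\|^2}-1\Big).$$

By (b), we may take $0<\alpha_i<\min\{g_i^Tv,(1+\|\hat x_i\|)^{-1}\}$ so small that

$$\pi_i=\inf_{k\ne i}\big(\hat f_k-Q_i(\hat x_k)\big)>0.$$

By (c), $Q_i\to-\infty$ uniformly on bounded sets.

Choose $\tau_l>0$ with $\sum_{l\ge i}\tau_l<\pi_i$ for every $i$ and $\sum_l\tau_l<\min\{1,\inf_k\hat f_k\}$. Let $m_l$ be the convolution of $t_+$ with an even smooth probability density supported in $[-\tau_l,\tau_l]$. The function $(a,b)\mapsto a+m_l(b-a)$ is smooth, convex and nondecreasing in each variable. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\tau_l$, and it equals $\max\{a,b\}$ if $|a-b|\ge\tau_l$. Hence the functions

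$$\Phi_0=0,\qquad\Phi_l=\Phi_{l-1}+m_l(Q_l-\Phi_{l-1})$$

are smooth, convex and nonnegative. On each bounded set they are eventually independent of $l$, so their limit $\Phi$ has the same properties.

By the choice of the $\tau_l$,

$$\Phi_{k-1}(\hat x_k)+\tau_k\le\max\Big\{\sum_{l\le k}\tau_l,\ \max_{i<k}\Big(Q_i(\hat x_k)+\sum_{l=i}^k\tau_l\Big)\Big\}<\hat f_k=Q_k(\hat x_k).$$

Also $Q_i(\hat x_k)+\tau_i<\hat f_k$ for $i>k$. Thus $\Phi=Q_k$ near $\hat x_k$.

Each $Q_i$ decreases to $-\infty$ along the ray $x_1-tv$, and $Q_i(x_1)\le-1$ for all but finitely many $i$. So all the $Q_i$ are at most $-1$ at some point of this ray, and $\Phi$ vanishes there.

Finally, let $f(x)=\min_z\{\Phi(z)+\frac12\|x-z\|^2\}$. The map $z\mapsto x=z+\nabla\Phi(z)$ is a $C^\infty$ diffeomorphism taking $\hat x_k$ to $x_k$, and

$$f(x)=\Phi(z)+\tfrac12\|\nabla\Phi(z)\|^2,\quad\nabla f(x)=\nabla\Phi(z),\quad\nabla^2f(x)=I-\big(I+\nabla^2\Phi(z)\big)^{-1}.$$

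All the claims follow. □

## 3. A logarithmic lower bound

In this section Assumption H holds and the iterates are generated by the DW method with the Wolfe line search. We use the potential of Byrd and Nocedal [1],

$$\psi_k=\mathrm{Tr}(B_k)-\ln\det(B_k).$$

It is the sum of the positive numbers $t-\ln t$ over the eigenvalues $t$ of $B_k$. Hence $\psi_k>0$ and $\|B_k^{-1}\|\le\exp(\psi_k)$. Put $z_k=h_k/b_k$.

**Lemma 4.** *For every $k$,*

$$\mathrm{Tr}(B_{k+1})\le\mathrm{Tr}(B_k)+2M,\qquad\psi_{k+1}-\psi_k\le2M+2\ln(1+z_k).$$

*Moreover, for each $\epsilon>0$ there is $k_0$ such that $\psi_{k+1}\le\psi_k-1$ whenever $k\ge k_0$ and $\|g_k\|\ge\epsilon$.*

**Proof:** Omit the index $k$, and let $\tilde h=s^T\tilde Bs$, so that $\tilde h\le b(1+z)$. The Cauchy-Schwarz inequality gives $a\ge b/z$. By Lemmas 1 and 2 and the trace and determinant formulas for the BFGS update,

$$\mathrm{Tr}(B_{k+1})\le\mathrm{Tr}(B)+2M-\frac{\|\tilde Bs\|^2}{\tilde h},\qquad\frac{\det B_{k+1}}{\det B}=\frac a{\tilde h}\ge\frac1{z(1+z)}.$$

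Put $\chi=\sqrt b\,\|g\|/\Delta$. Since $Bs=-\lambda g$ and $h=\lambda\Delta$, we have $\|Bs\|=z\chi\sqrt b$. Also

$$\|\tilde Bs-Bs\|=|1-b/a|\,\|y\|\le(1+z)\sqrt{Mb}.$$

Therefore

$$\psi_{k+1}-\psi_k\le2M+\ln\big(z(1+z)\big)-(1+z)\Big(\frac{z\chi}{1+z}-\sqrt M\Big)_+^2.\tag{4}$$

This proves the first two claims. For the last one, let $z_*=\exp(-2M-2)$.

Case (1) $z\le z_*$. The right side of (4) is at most $-2+\ln2<-1$.

Case (2) $z>z_*$. Now $z/(1+z)\ge z_*/2$ and $\ln(z(1+z))\le2(1+z)$. So the right side of (4) is at most $-1$ as soon as $(z_*\chi/2-\sqrt M)_+^2\ge2M+3$. This holds for all large $k$ with $\|g_k\|\ge\epsilon$, because $\chi^2\ge(1-c_2)\epsilon^2/\Delta_k$ and $\Delta_k\to0$. □

**Theorem 1.** *Suppose that Assumption H holds, and let $\{x_k\}$ be an infinite run of the DW method with the Wolfe line search. Then, for every $\epsilon>0$,*

$$\liminf_{k\to\infty}\frac{N_\epsilon(k)}{\ln k}\ge\frac1{\ln5}>\frac12.$$

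**Proof:** If $f(x_k)\to\inf f$, then $g_k\to0$ by Lemma 1(c), and the claim is clear. Otherwise there are $\bar x$ and $\sigma>0$ with $f(x_k)\ge f(\bar x)+\sigma$ for all $k$. By convexity,

$$\|g_k\|\ge\sigma/\|x_k-\bar x\|.$$

Let $\Psi_k=\max_{i\le k}\psi_i$. The gradients are bounded by Lemma 1(c), and $s_i=B_{i+1}^{-1}y_i$. Hence $\|x_k-\bar x\|=O(k\exp\Psi_k)$. Next, $\Delta_k\ge\lambda_k\|g_k\|^2/\mathrm{Tr}(B_k)$ and $\mathrm{Tr}(B_k)=O(k)$. Thus

$$z_k\le\frac{\lambda_k}{1-c_2}\le\frac{\Delta_k\mathrm{Tr}(B_k)}{(1-c_2)\|g_k\|^2}=O\big(k^3\exp(2\Psi_k)\big).$$

By Lemma 4, there is $C>0$ such that

$$\psi_{k+1}-\psi_k\le4\Psi_k+6\ln k+C\qquad\text{for all }k.$$

Fix $K$ and put $Y_k=\Psi_k+(6\ln K+C)/4$. Call an index $k\le K$ exceptional if $k<k_0$ or $\|g_k\|<\epsilon$, and let $m$ be the number of these indices. An exceptional step has $\psi_{k+1}-\psi_k\le4Y_k$, and hence $Y_{k+1}\le5Y_k$. Every other step has $\psi_{k+1}\le\psi_k-1$ and $Y_{k+1}=Y_k$. Summation gives

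$$0<\psi_{K+1}\le\psi_1+(5^m-1)Y_1-(K-m).$$

So $K\le m+5^mY_1$. Since $Y_1=O(\ln K)$ and $m\le N_\epsilon(K)+k_0$, the theorem follows. □

The same proof, with $\tilde B_k=B_k$, applies to the BFGS method.

## 4. Construction of a trajectory

The iterates of our example move to infinity in $R^3$, close to a planar convex polygon. They spend one cycle, normally of four iterations, on each edge. The first two components of the gradient are tiny, and the third is a prescribed number $p_k\in[0,1]$.

Three mechanisms alternate. In quiet cycles the slopes of the edges shrink doubly exponentially. Occasional tiny pulses in $p_k$ build up a large eigenvalue of $B_k$, which later allows $p_k$ to climb from $0$ to $1$ and back with little effect on the steps. At the top of each climb, a plateau of exponentially many iterations spends part of the smallness of the slopes.

Fix $\kappa\in[\frac12,1)$ with $\kappa\ge c_1$, and put $\theta=1-\kappa$. The construction depends on a large integer $r_0$. Throughout the construction, $o(1)$ denotes a quantity that tends to zero as $r_0\to\infty$, uniformly in all other indices. The constants in $O(\cdot)$ are likewise uniform.

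### 4.1. The parameters

Let $J_r=2^{70r}$. The cycles are numbered by the integers $j\ge2J_{r_0}$. For $r>r_0$, *block $r$* is the set of $j$ with $|j-J_r|\le2\cdot4^r$. An integer in no block is *quiet*. Let $n_j$ be the number of quiet integers in $[1,j]$, so that $n_j\ge j/2$. Define

$$w_j=\exp(-1.02^{\,n_j}),\qquad G_j=w_j^{50},\qquad\varepsilon_j=\begin{cases}8^{-r}&\text{if }j\text{ is in block }r,\\ w_j^4&\text{if }j\text{ is quiet,}\end{cases}$$

$$L_r=\Big\lfloor\sqrt{\ln(1/w_{J_r})}\Big\rfloor,\qquad\zeta_r=L_r^{-2},\qquad\eta_j=2\varepsilon_j^2G_j/G_{j-1}.$$

Put $\omega_j=G_j\zeta_r^{-L_r-1}$ if $j$ is in block $r$ and $j\ge J_r$, and $\omega_j=G_j$ otherwise. Note that $G_j=w_{j-1}G_{j-1}$ for quiet $j$, while $G_j=G_{j-1}$ for $j$ in a block.

The indices $k=0,1,2,\dots$ run through the cycles in order. Each cycle has four indices, of types 0, 1, 2 and 3. In cycle $J_r$ these are preceded by $L_r$ *plateau* indices. Table 1 assigns three numbers to each index. The number $b_k$ will turn out to be $y_k^Ts_k$.

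*Table 1.* The parameters of an index $k$ in cycle $j$.

| Type | $\delta_k$ | $b_k$ | $\bar\gamma_k$ |
|---|---|---|---|
| $a$-th plateau index, $1\le a\le L_r$ | $G_j\zeta_r^{-a}$ | $\zeta_r$ | $G_j$ |
| 0 | $(1-\eta_j)(\varepsilon_j^{-2}-1)\omega_j$ | $\varepsilon_j$ | $G_{j-1}$ |
| 1 | $(1-\eta_j)\omega_j$ | $\varepsilon_j$ | $G_{j-1}/\varepsilon_j^2$ |
| 2 | $-\omega_j$ | $\varepsilon_j^{16}$ | $2G_j$ |
| 3 | $2\omega_j$ | $\varepsilon_j+\varepsilon_{j+1}$ | $G_j$ |

If $j$ is in block $r$, every index $k$ of cycle $j$ has

$$p_k=\big(1-4^{-r}|j-J_r|\big)_+.$$

If $j$ is a multiple of $400$ in $(2J_r,3J_r]$ for some $r\ge r_0$, the type 2 index of cycle $j$ is called a *pulse* and has $p_k=\theta\varepsilon_j^8/2$. All other indices have $p_k=0$. Finally, put

$$\mu_k=\sum_{q\ge k}\delta_q,\qquad u_k=(-\mu_k,1,0)^T,\qquad\rho_k=1+\delta_k/\delta_{k+1}.$$

**Lemma 5.** *For large $r_0$ the following statements hold.*

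(a) *If $k$ is in cycle $j$, then*

$$w_j^4\le\varepsilon_j,\quad G_j\le\omega_j\le G_j/w_j,\quad G_j\le\bar\gamma_k\le G_j/\varepsilon_j^3\le w_j^{38},\quad b_k\ge w_j^{64},\quad|\delta_k|\ge G_j/2.$$

(b) *The sums $\sum\varepsilon_j$, $\sum L_r\zeta_r$, $\sum b_k$ and $\sum|\delta_k|$ are $o(1)$.*

(c) *The numbers $\rho_k\bar\gamma_k/\bar\gamma_{k+1}-1$ are nonnegative, and their sum is $o(1)$.*

(d) *Let $\mu_*$ be the value of $\mu$ at the first index of cycle $j+1$. For the indices of types 0, 1, 2, 3 in cycle $j$, the differences $\mu_k-\mu_*$ are, respectively,*

$$(1+o(1))\omega_j/\varepsilon_j^2,\qquad(2-\eta_j)\omega_j,\qquad\omega_j,\qquad2\omega_j.$$

*In particular $\mu_k>0$, and $l<l'$ implies $\mu_l>\mu_{l'}$ unless $l$ has type 1 or 2 and $l'$ is the type 3 index of the same cycle.*

**Proof:** We have $\zeta_r^{-L_r-1}=L_r^{2L_r+2}\le\exp(L_r^2)\le1/w_{J_r}$ and $G_{j-1}/G_j\le1/\varepsilon_j$. With the doubly exponential decay of $w_j$, these give (a).

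Block $r$ contributes $O(2^{-r})$ to $\sum\varepsilon_j$, and $L_r\zeta_r=1/L_r$. Cycle $j$ contributes $O(\omega_j/\varepsilon_j^2)=O(\varepsilon_j)$ to $\sum|\delta_k|$. This gives (b).

For types 0, 1, 2, the number $\rho_k$ equals $\varepsilon_j^{-2}$, $\eta_j$, $\frac12$, so the quantity in (c) is zero. For the other indices $\bar\gamma_{k+1}=\bar\gamma_k$ and $\rho_k>1$. If $k$ or $k+1$ is a plateau index, then $\rho_k-1\le2\zeta_r$. For the remaining indices of type 3, the bound $\omega_j/\omega_{j+1}\le1/\varepsilon_{j+1}$ gives $\rho_k-1=O(\varepsilon_{j+1})$. Thus (c) follows from (b). Part (d) is read from Table 1. □

### 4.2. The gradients and the steps

The gradients will be

$$g_k=\gamma_ku_k+p_k\nu_k,\qquad\text{where}\quad\nu_{k+1}=\nu_k+e_{k+1}u_{k+1},\quad\gamma_{k+1}=\rho_k\gamma_k-p_ke_{k+1}.\tag{5}$$

Here $\nu_0=(0,0,1)^T$, $\gamma_0=\bar\gamma_0$ and $e_1=0$, and the scalars $e_2,e_3,\dots$ remain to be chosen. The third component of $g_k$ is $p_k$. Since $\rho_ku_{k+1}-u_k=(\rho_k-1)u_{k+2}$, we have

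$$y_k=(\rho_k-1)\gamma_ku_{k+2}+(p_{k+1}-p_k)\nu_{k+1}.\tag{6}$$

An *episode* is either the set of all indices of a block or a set $\{i,i+1,i+2\}$ with $i$ a pulse. For an episode $E$, let $w_E$ be the value of $w_j$ on the block or in the cycle of the pulse. Since $1.02^{400}>1000$,

$$w_{E'}\le w_E^{1000}\quad\text{whenever }E'\text{ comes after }E.\tag{7}$$

**Lemma 6.** *For large $r_0$ there are scalars $e_k$ and $\Lambda_k>0$ with the following properties.*

(a) *For $k\ge1$, the matrix $C_k=y_{k-1}y_{k-1}^T/b_{k-1}+\Lambda_k\nu_k\nu_k^T$ differs from $\Lambda_{k+1}\nu_{k+1}\nu_{k+1}^T$ by a multiple of $g_{k+1}g_{k+1}^T$.*

(b) $\gamma_k=(1+o(1))\bar\gamma_k$.

(c) *The $e_l$ vanish outside the episodes, and $\sum|e_l|=o(1)$.*

(d) *If $p_i>0$, then $p_i\sum'|e_l|=o(\gamma_i)$, where $\sum'$ runs over the episode of $i$ and all later episodes.*

**Proof:** Let $\Lambda_1=J_{r_0}$. At stage $k\ge1$ we choose $e=e_{k+1}$. Write

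$$\alpha=(\rho_{k-1}-1)\gamma_{k-1},\quad\beta=p_k-p_{k-1},\quad p=p_{k+1},\quad b=b_{k-1},$$

$$W=\gamma_{k+1}+pe=\rho_k\gamma_k+(p-p_k)e.$$

By (5) and (6),

$$\gamma_{k+1}y_{k-1}=(\alpha-\beta e)g_{k+1}+(\beta W-\alpha p)\nu_{k+1},\qquad\gamma_{k+1}\nu_k=-eg_{k+1}+W\nu_{k+1}.$$

Substitute these expressions into $C_k$. The mixed terms cancel if

$$e=\frac{(\alpha-\beta e)(\beta-\alpha p/W)}{b\Lambda_k}.\tag{8}$$

Then (a) holds with

$$\Lambda_{k+1}=\Big(\frac W{\gamma_{k+1}}\Big)^2\Big(\Lambda_k+\frac{(\beta-\alpha p/W)^2}b\Big).\tag{9}$$

We solve (8) under the induction hypothesis

$$\tfrac34\le\gamma_l/\bar\gamma_l\le\tfrac43\quad(l\le k),\qquad\Lambda_k\ge\tfrac12\big(J_{r_0}+\tfrac14\theta^2\Pi_k\big),\tag{10}$$

where $\Pi_k$ is the number of pulses $l\le k-2$. In block $r$ we have $\Pi_k\ge J_{r-1}/400-1$. Hence $\Lambda_k\ge c\,2^{70r}$ there, with $c>0$ depending only on $\theta$. In the following cases, $G$ and $\varepsilon$ refer to the cycle of $k-1$.

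Case (1) $p_{k-1}=p_k=p_{k+1}=0$. Take $e=0$. Then $\gamma_{k+1}=\rho_k\gamma_k$ and $\Lambda_{k+1}=\Lambda_k$.

Case (2) $k-1$ is a pulse. Now $p_k=p=0$, $\alpha=-\gamma_{k-1}/2$ and $\beta^2/b=\theta^2/4$. Equation (8) has the solution $e=\alpha\beta/(b\Lambda_k+\beta^2)$, and

$$\gamma_{k+1}=\rho_k\gamma_k,\quad\Lambda_{k+1}=\Lambda_k+\theta^2/4,\quad|e|\le G\varepsilon^{-8},\quad p_{k-1}|e|\le\gamma_{k-1}/\Lambda_k.\tag{11}$$

Case (3) $k-1$ is a plateau index of block $r$. Now $p_{k-1}=p_k=p=1$, $|\alpha|\le2\zeta_rG$, $b=\zeta_r$ and $W=\rho_k\gamma_k\ge G/2$. The solution $e=-\alpha^2/(b\Lambda_kW)$ satisfies $|e|\le\zeta_rG$.

Case (4) None of the above. Put $P=\max\{p_{k-1},p_k,p_{k+1}\}$. There are two possibilities.

- One of $k$, $k+1$ is a pulse. Then $b=\varepsilon$ and $P\le\varepsilon^8$.
- The three indices lie in block $r$. Then $b\ge\varepsilon^{16}$, $P\le1$ and $\varepsilon^{23}\Lambda_k\ge c\,2^r$.

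In both situations $15P\le\varepsilon^7b\Lambda_k$, $|\alpha|\le2G/\varepsilon^3$ and $\rho_k\gamma_k\ge3G/4$. For $|e|\le\varepsilon G$ we therefore have $W\ge G/2$. On this interval the right side of (8) is continuous in $e$, and its absolute value is at most

$$\frac{3G}{\varepsilon^3}\cdot\frac{5P}{\varepsilon^3}\cdot\frac1{b\Lambda_k}\le\varepsilon G.$$

By the intermediate value theorem, (8) has a solution with $|e|\le\varepsilon G$.

In Cases (3) and (4), the ratios $\gamma_{k+1}/(\rho_k\gamma_k)$ and $W/\gamma_{k+1}$ are $1+O(|e|/G)$. By Lemma 5(b), the sum of $|e|/G$ over all such stages is $o(1)$. Together with Lemma 5(c), (9) and (11), this proves (10) for $k+1$ and also proves (b).

It remains to prove (c) and (d). The bounds above give $\sum_{l\in E}|e_l|\le w_E$ for each episode $E$, and (c) follows. By (7), the episodes after $E$ contribute at most $2w_E^{1000}$ to the sum in (d), which is $o(w_E^{50})$. The terms from Cases (3) and (4) in $E$ also sum to $o(w_E^{50})$. Since $\bar\gamma_i\ge w_E^{50}$, only the term from Case (2) is left, and it is covered by the last bound in (11). □

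Put $t_k=b_k/(\gamma_k\delta_k)$. Let $s_k$ have first two components $t_k$ and $t_k\mu_{k+1}$, and determine its third component by $\nu_k^Ts_k=0$. Then $\|s_k\|\le2|t_k|$ and

$$u_l^Ts_k=t_k(\mu_{k+1}-\mu_l).\tag{12}$$

By (5) and (6),

$$g_{k+1}^Ts_k=0,\qquad g_k^Ts_k=-b_k,\qquad y_{k-1}^Ts_k=0.\tag{13}$$

For a fixed $\sigma>0$, define

$$x_1=0,\qquad x_{k+1}=x_k+s_k,\qquad f_k=\frac{1+\sigma}2+\kappa\sum_{q\ge k}b_q.$$

## 5. Convexity of the data

We now verify the hypotheses of Lemma 3. Call an index $q$ *forward* if it does not have type 2, so that $t_q>0$. If $q$ has type 2, Table 1 and Lemma 6(b) give

$$|t_q|=o(\min\{t_{q-1},t_{q+1}\}),\qquad b_q=o(\min\{b_{q-1},b_{q+1}\}).\tag{14}$$

The symbol $\sum^+$ denotes a sum over forward indices only.

**Lemma 7.** *Let $i<k$, and put $F_q=\gamma_it_q(\mu_i-\mu_{q+1})$ for forward $q\ge i$. Then $F_q\ge(1-o(1))b_q$ and*

$$D(i,k)\ge(\theta-o(1))\sum\nolimits^+_{i\le q<k}F_q.$$

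**Proof:** The first claim is trivial for $q=i$. For $q>i$ it suffices to show that $\bar\gamma_i(\mu_i-\mu_{q+1})\ge\bar\gamma_q\delta_q$.

- If $q$ is a plateau index or has type 0, then $\bar\gamma_i\ge\bar\gamma_q$ and $\mu_i\ge\mu_q$.
- If $q$ has type 1, then $\bar\gamma_i\ge\bar\gamma_{q-1}$, $\mu_i\ge\mu_{q-1}$ and $\bar\gamma_{q-1}(\delta_{q-1}+\delta_q)=\bar\gamma_q\delta_q$.
- If $q$ has type 3 and lies in cycle $j$, then $\bar\gamma_q\delta_q=2G_j\omega_j$. For $i\in\{q-2,q-1\}$ we have $\bar\gamma_i\ge2G_j$ and $\mu_i-\mu_{q+1}\ge\omega_j$. For smaller $i$ we have $\bar\gamma_i\ge G_j$ and $\mu_i-\mu_{q+1}\ge2\omega_j$.

Next, $D(i,k)=\sum_{q=i}^{k-1}(-g_i^Ts_q-\kappa b_q)$. By (5) and (12),

$$-g_i^Ts_q=t_q\Big[\gamma_i(\mu_i-\mu_{q+1})-p_i\sum_{l=i+1}^qe_l(\mu_l-\mu_{q+1})\Big].$$

If $q$ is forward, Lemma 5(d) gives $0<\mu_l-\mu_{q+1}\le2(\mu_i-\mu_{q+1})$ for $i\le l\le q$. By Lemma 6(d), $-g_i^Ts_q=(1+o(1))F_q$. So the $q$-th term of $D(i,k)$ is at least $(\theta-o(1))F_q$.

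If $q$ has type 2 and $q=i$, the term equals $\theta b_q>0$. If $q$ has type 2 and $q>i$, then $|\mu_l-\mu_{q+1}|\le4(\mu_i-\mu_q)$ for $i\le l\le q$. By (14), the term is then $o(F_{q-1})$, and it is absorbed by the preceding term. □

For the opposite order of the indices, fix $i$ and let $q<i$ be forward. If $q$ has type 0 or 1 and lies in the cycle of $i$, put $F_q'=0$. Otherwise put

$$F_q'=\gamma_it_q(\mu_{q+1}-\mu_i).$$

By Lemma 5(d), $F'_q\ge0$.

**Lemma 8.** *Let $k<i$. Then*

$$D(i,k)\ge(1-o(1))\sum\nolimits^+_{k\le q<i}(F'_q+\kappa b_q).\tag{15}$$

*Let $j$ be the last quiet cycle whose type 1 index is at most $i$. If $k$ lies in a cycle before $j$, then*

$$D(i,k)\ge1/(4w_j).\tag{16}$$

**Proof:** We begin with one large term. Suppose that $k$ lies in a cycle before $j$, and let $q$ be the type 3 index of cycle $j-1$. The choice of $j$ gives $\bar\gamma_i\ge G_j$. Also $b_q\ge\varepsilon_j$ and $\mu_{q+1}-\mu_i\ge(1-o(1))\omega_j/\varepsilon_j^2$. Hence

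$$F'_q\ge\frac{1-o(1)}{2\varepsilon_j}\cdot\frac{G_j}{G_{j-1}}\cdot\frac{\omega_j}{\omega_{j-1}}\ge\frac{w_{j-1}^3}{3w_j^4}\ge\frac1{3w_j}.\tag{17}$$

Thus (16) will follow from (15).

We have $D(i,k)=\sum_{q=k}^{i-1}(g_i^Ts_q+\kappa b_q)$, where

$$g_i^Ts_q=t_q\Big[\gamma_i(\mu_{q+1}-\mu_i)+p_i\sum_{l=q+2}^ie_l(\mu_{q+1}-\mu_l)\Big].\tag{18}$$

Suppose that $p_i>0$, and consider the terms of (18) in which $l$ belongs to an episode before that of $i$. Let $E$ be the last such episode. By Lemma 5(a), the indices $q$ in these terms satisfy $|t_q|\le4b_qw_E^{-100}$. By Lemmas 5(b) and 6(c), their total contribution to $D(i,k)$ is at most $w_E^{-100}$ in absolute value. If any such term occurs, then (17) applies, and $w_j\le w_E^{1000}$ by (7). The contribution is then $o(1)$ times the term in (17). We may therefore delete these terms from (18) and use Lemma 6(d) for the remaining ones.

Case (1) $q$ has type 0 or 1 and lies in the cycle $j'$ of $i$. If $i=q+1$, then (18) vanishes. Otherwise $\gamma_i=O(G_{j'})$, and all the slope differences in (18) are at most $\omega_{j'}$ in absolute value. So (18) is $O(t_qG_{j'}\omega_{j'})=o(b_q)$.

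Case (2) $q$ is any other forward index. We claim that

$$|\mu_{q+1}-\mu_l|\le2(\mu_{q+1}-\mu_i)\qquad(q+1\le l\le i).\tag{19}$$

By Lemma 5(d), we have $\mu_{q+1}\ge\mu_l\ge\mu_i$, with two exceptions.

- The index $q+1$ has type 1 or 2, and $l$ is the type 3 index of its cycle $j'$. Then $i$ lies in a later cycle, and $|\mu_{q+1}-\mu_l|\le\omega_{j'}\le\mu_{q+1}-\mu_i$.
- The index $l$ has type 1 or 2, and $i$ is the type 3 index of its cycle $j'$. Then $q+1$ precedes the type 1 index of that cycle, and $0\le\mu_i-\mu_l\le\omega_{j'}\le\mu_{q+1}-\mu_i$.

This proves (19). It follows that (18) equals $(1+o(1))F'_q$.

Case (3) $q$ has type 2 and lies in cycle $j'$. If $i=q+1$, then (18) vanishes. If $i=q+2$, it is $O(b_q)=o(b_{q+1})$. If $i>q+2$, then Lemma 5(c) and (d) give $\mu_{q+2}-\mu_i\ge\delta_{q+2}/2\ge\omega_{j'}$. By (19) for the index $q+1$, the slope differences in (18) are at most $4(\mu_{q+2}-\mu_i)$ in absolute value. By (14), the expression (18) is $o(F'_{q+1})$.

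Summation over $q$ proves (15). □

**Lemma 9.** *For large $r_0$, the data $(x_k,g_k,f_k)$, $k\ge1$, satisfy the hypotheses of Lemma 3.*

**Proof:** For $i\ne k$, let $b(i,k)$ be the largest $b_q$ with $\min\{i,k\}\le q<\max\{i,k\}$. Then

$$D(i,k)\ge\tfrac12\theta\,b(i,k).\tag{20}$$

For consecutive indices this follows from (13). Otherwise the maximum is attained at a forward index, and Lemmas 7 and 8 apply.

By Lemma 6(c), $\nu_k$ converges to a vector $\nu_\infty=(0,0,1)^T+o(1)$. By Lemmas 6(d) and 5(a),

$$\|g_i-p_i\nu_\infty\|\le2\gamma_i=O(w_j^{38})\qquad\text{for }i\text{ in cycle }j.\tag{21}$$

If $j$ is the cycle of $\min\{i,k\}$, then $b(i,k)\ge w_j^{64}$. Hence

$$\|g_i-g_k\|^2\le3(p_i-p_k)^2+o(b(i,k)).$$

In view of (20), hypothesis (a) follows once we show that

$$4(p_i-p_k)^2\le D(i,k).\tag{22}$$

We may assume $p_i\ne p_k$. If the larger value belongs to a pulse in cycle $j$, then $b(i,k)\ge\varepsilon_j^{16}$ and $4(p_i-p_k)^2\le\theta^2\varepsilon_j^{16}$. Since $\theta\le\frac12$, inequality (20) gives (22).

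Otherwise the larger value belongs to a cycle at distance less than $4^r$ from some $J_r$. If $i$ and $k$ lie in adjacent cycles, then $(p_i-p_k)^2\le16^{-r}$ and $b(i,k)\ge8^{-r}$, so (20) again suffices. If not, there is a cycle $j$ strictly between those of $i$ and $k$ such that $j-1$ and $j$ belong to block $r$. We show that $D(i,k)\ge4$.

- If $i<k$, the type 3 index $q$ of cycle $j$ has $F_q\ge1/(3\varepsilon_j)$. Apply Lemma 7.
- If $k<i$, and $i$ is in the block or is the first index after it, then $\bar\gamma_i\ge G_j$. Since $\omega_j\ge\omega_{j-1}$, the type 3 index $q$ of cycle $j-1$ has $F'_q\ge1/(3\varepsilon_j)$. Apply (15).
- If $k<i$ and $i$ comes later still, apply (16).

This proves (22), and hence (a).

For (b), fix $i$. Over the forward indices $q\ge i$, the numbers $\mu_i-\mu_{q+1}$ are positive and tend to $\mu_i>0$. So $F_q/t_q$ has a positive lower bound. For $k>i$, (14) gives

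$$\|x_k-x_i\|\le2|t_i|+4\sum\nolimits^+_{i\le q<k}t_q.$$

Now (b) follows from Lemma 7 and (20). Hypothesis (c) follows from (16).

Finally, $\|g_k\|\le1+o(1)$ by (21), and $f_k\ge(1+\sigma)/2$. Also $g_k^T(0,1,1)^T=\gamma_k+(1+o(1))p_k>0$. This proves (d). □

## 6. Sharpness of the convergence theorem

**Theorem 2.** *Let $n\ge3$, $0<c_1\le c_2<1$ and $\sigma>0$. There are a convex function $f\in C^\infty(R^n)$, a point $x_1$ and a positive definite matrix $B_1$ with the following properties.*

(a) *We have $0\preceq\nabla^2f\preceq I$ on $R^n$, the function $f$ attains the minimum value $0$, and $f(x_1)\le\frac12+\sigma$.*

(b) *The DW method with exact line searches generates an infinite sequence. Every line minimizer is unique and satisfies the Wolfe conditions with constants $c_1,c_2$.*

(c) *For all large $k$, at most $2^{80}\ln k$ of the gradients $g_1,\dots,g_k$ have norm less than $1$.*

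*With exact line searches, every method (1) that keeps the matrices positive definite generates the same sequence. This includes the BFGS and DFP methods.*

**Proof:** Let $n=3$. Take $r_0$ large, and let $f$ be given by Lemmas 3 and 9. Then (a) holds, because $\sum b_k=o(1)$.

By (6) and (13), the matrix $C_k$ of Lemma 6 is positive semidefinite, has rank two and annihilates $s_k$. Since $g_1^Ts_1\ne0$, the matrix $B_1=C_1+g_1g_1^T$ is positive definite.

Suppose that the method has reached $x_k$ with a positive definite matrix

$$B_k=C_k+\xi_kg_kg_k^T.\tag{23}$$

Then $h_k=\xi_kb_k^2$, so $\xi_k>0$. Also $B_ks_k=-\xi_kb_kg_k$, so $s_k$ is a positive multiple of $d_k$. As $g_{k+1}^Ts_k=0$ and $\nabla^2f(x_{k+1})\succ0$, the point $x_{k+1}$ is the unique minimizer on the search line. The decrease in $f$ is $\kappa b_k\ge c_1b_k$, so both Wolfe conditions hold.

In (1) we now have $B_k-B_ks_ks_k^TB_k/h_k=C_k$ and $v_k=g_{k+1}/b_k$. Hence

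$$B_{k+1}=C_k+\frac{y_ky_k^T}{b_k}+(1-\phi_k)\xi_kg_{k+1}g_{k+1}^T.$$

By Lemma 6(a), this has the form (23) for the index $k+1$. For the DW method it is positive definite by Lemma 2. Induction proves (b) and the last assertion, which is an instance of Dixon's theorem [7].

The third component of $g_i$ is $p_i$, so $\|g_i\|\ge1$ at every plateau index. Suppose that $k$ lies between the end of the plateau of block $r$ and the end of the plateau of block $r+1$. Then $k\ge L_r$, and

$$\ln L_r\ge\tfrac14J_r\ln1.02-1\ge J_r/256.$$

Each cycle has only four indices outside the plateaus. Therefore

$$N_1(k)\le4J_{r+1}=2^{72}J_r\le2^{80}\ln k.$$

For $n>3$, add half the sum of the squares of the new variables to $f$. Start these variables at zero and extend $B_1$ by an identity block. □

By Lemma 1(c), every gradient in the level set of this example has norm at most $\sqrt{1+2\sigma}$. So the threshold $1$ in (c) is nearly the largest possible. The averages $k^{-1}\sum_{i\le k}\|g_i\|$ have lower limit at least $1$, so (3) cannot be strengthened even to convergence in the mean.

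The update (1)–(2) is invariant under affine changes of variables. Consequently, for any prescribed $x_1$ and $B_1$ in dimension $n\ge3$, there are a function satisfying Assumption H and a number $\epsilon>0$ for which the run has $N_\epsilon(k)=O(\ln k)$.

Our last result shows that the dimension in Theorem 2 cannot be lowered. Like Powell's analysis of two variables with bounded level sets [14], it rests on the conjugacy of consecutive steps.

**Theorem 3.** *Let $n=2$ and suppose that Assumption H holds. If an infinite run of the DW method satisfies the Wolfe conditions and $g_{k+1}^Ts_k=0$ for all $k$, then $g_k\to0$.*

**Proof:** Here $b_k=\Delta_k$, so $\sum b_k<\infty$ and $y_k\to0$ by Lemma 1. Suppose that $\|g_i\|\ge4\eta>0$ for infinitely many $i$. Take such an $i$, so large that $\|y_l\|\le\eta$ for $l\ge i$. By Theorem 1, there is a first $k>i$ with $\|g_k-g_i\|\ge\eta$.

Choose orthonormal coordinates with the second axis along $g_i$. For $i\le l\le k$ we can write $g_l=\gamma_l(-\mu_l,1)^T$, where $\gamma_l\ge\gamma_i/2\ge2\eta$. Put $\delta_l=\mu_l-\mu_{l+1}$. Exactness gives $s_l=t_l(1,\mu_{l+1})^T$ and $b_l=\gamma_lt_l\delta_l$ for $i\le l<k$.

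The secant equation and exactness imply $y_l^Ts_{l+1}=0$. For $i\le l\le k-2$ this reads

$$\gamma_l\delta_l=(\gamma_{l+1}-\gamma_l)\delta_{l+1},$$

so $|\delta_l|\le|\delta_{l+1}|/2$. Thus $|\mu_i-\mu_{l+1}|\le2|\delta_l|$ and $|g_i^Ts_l|\le4b_l$ for $i\le l<k$. With $f_l=f(x_l)$, we obtain

$$D(i,k)\le4\sum_{l\ge i}b_l.\tag{24}$$

The gradient is bounded on $\mathcal L$, and $f(x_k)\le f(x_2)<f(x_1)$. Hence there is $t\in(0,\eta/M]$, independent of $i$ and $k$, such that the ball of radius $t$ about $x_k$ lies in $\mathcal L$. Let $v$ be the unit vector along $g_i-g_k$. Then

$$f_i+g_i^T(x_k+tv-x_i)\le f(x_k+tv)\le f_k+tg_k^Tv+\tfrac12Mt^2.$$

Therefore $D(i,k)\ge t\eta/2$, which contradicts (24) for large $i$. □

Theorems 1 and 2 identify the order $\ln k$ but not the best constant, and we have made no attempt to reduce $2^{80}$. They describe what the Wolfe conditions guarantee in exact arithmetic. A particular line search routine may guarantee more. We also do not know whether the gradients can fail to converge in two variables when the Wolfe steps are inexact.

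## References

1. R.H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," SIAM J. Numer. Anal., vol. 26, pp. 727–739, 1989.
2. R.H. Byrd, J. Nocedal, and Y. Yuan, "Global convergence of a class of quasi-Newton methods on convex problems," SIAM J. Numer. Anal., vol. 24, pp. 1171–1190, 1987.
3. Y.-H. Dai, "Convergence properties of the BFGS algorithm," SIAM J. Optim., vol. 13, pp. 693–701, 2002.
4. J.E. Dennis Jr. and H. Wolkowicz, "Sizing and least-change secant methods," SIAM J. Numer. Anal., vol. 30, pp. 1291–1314, 1993.
5. R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants," arXiv:2609.09686, 2026.
6. L. Ding, Q. Jin, J. Yang, and B. Zhou, "On the complexity of the BFGS method for smooth convex optimization without strong convexity," arXiv:2608.16009, 2026.
7. L.C.W. Dixon, "Quasi-Newton algorithms generate identical points," Math. Prog., vol. 2, pp. 383–387, 1972.
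8. L. Han and G. Liu, "Global analysis of the Dennis-Wolkowicz least-change secant algorithm," SIAM J. Optim., vol. 8, pp. 813–832, 1998.
9. B. Liu, Z. Wang, Z. Wen, L. Zhang, and Y. Yuan, "On the nonconvergence of the DFP method," arXiv:2608.21708, 2026.
10. G. Liu and L. Han, "A study of the Dennis-Wolkowicz method on convex functions," Comput. Optim. Appl., vol. 19, pp. 297–317, 2001.
11. W.F. Mascarenhas, "The BFGS method with exact line searches fails for non-convex objective functions," Math. Prog., vol. 99, pp. 49–61, 2004.
12. J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," Bull. Soc. Math. France, vol. 93, pp. 273–299, 1965.
13. M.J.D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in Nonlinear Programming, SIAM-AMS Proceedings, vol. IX, R.W. Cottle and C.E. Lemke (Eds.), American Mathematical Society: Providence, RI, 1976, pp. 53–72.
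14. M.J.D. Powell, "On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables," Math. Prog., vol. 87, pp. 281–301, 2000.
15. A.B. Taylor, J.M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Math. Prog., vol. 161, pp. 307–345, 2017.
16. Y. Xie, "BFGS on convex nonsmooth functions: Convergence and failure," arXiv:2611.39599, 2026.
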